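\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\title{Minimax Estimation of Change Degrees for Smoothly Drifting Discrete Sources, with Lower Bounds for Fixed-Window Differential MDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately signs of change can be measured in a data stream.
Yamanishi, Xu, Yuki, Fukushima and Lin defined the degree, velocity and acceleration of change as the Kullback-Leibler divergence between consecutive distributions and its first two differences. They proposed the differential MDL change statistics (D-MDL) as empirical counterparts.
We determine the best possible accuracy when one independent letter from an alphabet of size $k$ is observed at each of $n$ time steps, and the log-probabilities lie in a known H\"older ball of order $\beta$ as functions of time.
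For the normalized difference of order $\alpha\in\{0,1,2\}$, with $\beta>\alpha+1$, the minimax absolute error has exact order
\[
\min\Big\{1,\ n^{-\frac{\beta-\alpha-1}{2\beta+1}}+\frac{k}{n\log n}\Big\}.
\]
The target is local in time, yet the alphabet term involves the full sample size and does not depend on the smoothness.
Below this scale, no test can reliably tell whether a change is speeding up or slowing down.
We then construct sources on which D-MDL with a memoryless model and a fixed centered window falls short of this limit, whatever the window size and however its scores at the target time are recalibrated.
For the velocity and acceleration, its worst-case error does not tend to zero even when $k=2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A gradual change in a data stream can be described by how fast the distribution is moving and by whether that movement is gaining pace.
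Yamanishi et al.~\cite{dmdl} formalized this description.
Their $0$th change degree $\Phi_t^{(0)}$ is the Kullback-Leibler (KL) divergence between the distributions at times $t$ and $t-1$.
Its differences $\Phi_t^{(1)}$ and $\Phi_t^{(2)}$, the velocity and acceleration of change, serve as signs of change.

They asked how these quantities can be estimated when the distributions are unknown. Their answer was D-MDL, which compares codelengths in a window around $t$.
They analyzed D-MDL as a test between piecewise stationary hypotheses and applied it to COVID-19 case counts.
Its accuracy as an estimator of $\Phi_t^{(\alpha)}$ was left open, as was the accuracy that any estimator can reach.

We settle the second question, up to constant factors, for smoothly drifting sources on a finite domain, and we give lower bounds for the first.
Two difficulties meet here.
Each distribution is sampled only once, which suggests using a short window.
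The domain may also be large, as with words or viral lineages, so that most letters never appear in a short window.
One might expect these difficulties to compound. We show that they do for fixed-window statistics, whereas for the best estimator their costs only add.

\subsection{Significance of This Paper}
All results concern independent observations on $k$ letters whose log-probabilities are $\beta$-H\"older in time, with $\beta>\alpha+1$. No lower bound on the probabilities is assumed. Put
\[
\gamma=\frac{\beta-\alpha-1}{2\beta+1},\qquad \rho=\frac{k}{n\log n}.
\]

(1) {\em A lower bound for every method.}
No estimator of the normalized $\alpha$th change degree has worst-case error of smaller order than $\min\{1,n^{-\gamma}+\rho\}$.
For $\alpha=1,2$, the same scale limits tests of whether the degree is positive or negative.

(2) {\em An estimator attaining the bound.}
Given the smoothness parameters, we attain this order for all $k$ and all large $n$, with no logarithmic loss.
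Thus uniformly consistent estimation is possible exactly when $k=o(n\log n)$, and $n^{1-\gamma}\log n$ letters allow the same rate as two.

(3) {\em The distance of D-MDL from the bound.}
With a memoryless model and any fixed centered window, no function of the D-MDL scores at time $t$ is uniformly consistent for the velocity or the acceleration.
For the $0$th degree its worst-case error is at least of order $\min\{1,n^{-2/7}+\rho^{2/3}\}$.
The same bounds hold for any two-sample divergence estimator applied to the histograms of the two halves of the window.

\subsection{Related Work}
The MDL change statistics were introduced in \cite{ym} and their differences in \cite{dmdl}.
Lower bounds for non-stationary changes usually concern the delay of an alarm, as in \cite{ltv}, and not the estimation of a change degree.

The exponent $\gamma$ is Stone's exponent for a derivative of order $\alpha+1$ at a point \cite{stone}. For fixed $k$ our rate is therefore the expected one, and the contribution lies in the dependence on $k$.

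For i.i.d.\ data, a logarithmic gain over plug-in methods is known for the entropy \cite{vv,wy,jvhw}.
The closest results are those of Han, Jiao and Weissman \cite{hjw} and Bu, Zou, Liang and Veeravalli \cite{bzlv}.
They found minimax rates for the KL divergence between two distributions with a bounded likelihood ratio, given an i.i.d.\ sample from each.
In our setting there is one observation from each distribution. Theorem~\ref{thm:dmdl} shows that applying their estimators to two adjacent windows does not in general give the optimal rate.

Under drift, Mazzetto and Upfal \cite{mu} and Mazzetto \cite{maz} studied estimation of the current distribution itself.
Information quantities have also been estimated from repeated trials of a non-stationary source \cite{vyk}, and from simulator runs at nearby parameter values \cite{sr}.
We know of no earlier minimax rate for a local information quantity of a single drifting stream on a growing alphabet.

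We use several known ideas.
Expanding a functional around a pilot estimate follows Birg\'e and Massart \cite{bm}.
Dropping products of several fine scales, known as hyperbolic truncation, follows work on nonquadratic functionals \cite{kp,robins}.
Our treatment of rare letters is inspired by Chebyshev estimators of the unseen \cite{wy2} and by data amplification \cite{hosw}.
The lower bound uses moment matching \cite{lns,wy}.
The new steps are the identity (\ref{eq:virtual}), which lets the correction for rare letters and the localization in time operate separately, and the drifting sources in the lower bounds.

\section{Proposed Methods}

\subsection{Definitions of Sources and Change Degrees}
Let $\mathcal X$ have $k\ge2$ letters. A {\em source} is a family $p=(p_s)_{0\le s\le1}$ of probability mass functions on $\mathcal X$.
We observe independent variables $X_i\sim p_{i/n}$, $i=1,\dots,n$.

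For $\beta>1$, let $b$ be the largest integer strictly below $\beta$. For a function $g$ on $[0,1]$ put
\[
|g|_\beta=\max_{1\le j\le b}\|g^{(j)}\|_\infty+\sup_{s\ne s'}\frac{|g^{(b)}(s)-g^{(b)}(s')|}{|s-s'|^{\beta-b}}.
\]
The class $\mathcal P_k(\beta,B)$ consists of the sources in which each letter $x$ either has probability zero throughout, or has positive probability throughout and satisfies $|\log p_\cdot(x)|_\beta\le B$.
Only derivatives are constrained, so letters may be arbitrarily rare.

Fix an integer time $2\le t\le n-1$ and put $s_0=t/n$. With $D$ the KL divergence, the change degrees of \cite{dmdl} are
\[
\Phi_t^{(0)}=D(p_{t/n}\|p_{(t-1)/n}),\quad
\Phi_t^{(1)}=\Phi_{t+1}^{(0)}-\Phi_t^{(0)},\quad
\Phi_t^{(2)}=\Phi_t^{(1)}-\Phi_{t-1}^{(1)}.
\]
We estimate the {\em normalized change degree}
\[
\phi=2n^{\alpha+2}\,\Phi_t^{(\alpha)} .
\]
Throughout, $\alpha\in\{0,1,2\}$, $r=\alpha+1<\beta$ and $B>0$. Hence $0<\gamma<1/2$.
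Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the meaning of ``large $n$'' depend only on $\alpha,\beta,B$.
Logarithms are natural, and estimators and tests may be randomized.

The normalization comes from the Fisher information with respect to time,
\[
J(s)=\sum_{x:\,p_s(x)>0}\frac{(\partial_s p_s(x))^2}{p_s(x)}.
\]

\begin{lemma}\label{lem:cont}
Every $p\in\mathcal P_k(\beta,B)$ satisfies $D(p_s\|p_{s'})\le C|s-s'|^2$ and $\|J^{(\alpha)}\|_\infty\le C_0$, where $C_0=C_0(\alpha,\beta,B)$. Moreover,
\[
|\phi-J^{(\alpha)}(s_0)|\le Cn^{-\min\{1,\beta-r\}}=o(n^{-\gamma}).
\]
\end{lemma}
(See Section~\ref{s:cont} of the supplementary material for the proof.)

In particular $\phi$ is bounded, so an error of constant order is already achieved by ignoring the data.

\subsection{Estimating the Contribution of One Letter}
For a letter of positive probability, put $\pi_x=\int_0^1p_s(x)\,ds$ and $f_x(s)=p_s(x)/\pi_x$.
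Then $f_x$ describes when the letter occurs. It belongs to the class $\mathcal F$ of probability densities $f$ on $[0,1]$ with $|\log f|_\beta\le B$.
By homogeneity,
\begin{equation}\label{eq:decomp}
J^{(\alpha)}(s_0)=\sum_x\pi_x\Gamma(f_x),\qquad
\Gamma(f)=\Big(\frac{(f')^2}{f}\Big)^{(\alpha)}(s_0).
\end{equation}
Noise averages out over the letters, but bias does not. We therefore need an estimator of $\Gamma(f)$ with very small bias, and can accept a large variance.

\begin{lemma}\label{lem:one}
Let $\eta>0$ and $0<h\le1$. There are statistics $G_m=G_m(S_1,\dots,S_m)$, with $G_0=0$, such that for all $m\ge1$ and i.i.d.\ $S_1,\dots,S_m$ with any density $f\in\mathcal F$,
\begin{align}
|\E G_m-\Gamma(f)|&\le C\,(h^{\beta-r}+m^{-5}),\label{eq:bias}\\
\E(G_m-\Gamma(f))^2&\le C\Big\{h^{2(\beta-r)}+h^{-2r-1}\Big(\frac1m+\frac{h^{-\eta}}{m^2}\Big)\Big\}.\label{eq:mse}
\end{align}
Here $C$ may also depend on $\eta$.
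\end{lemma}
(The construction and proof are in Section~\ref{s:one}.)

A product of $q$ kernel estimates with bandwidth $h$ would incur a negative power of $h$ in its variance for each factor. In (\ref{eq:mse}) this cost is incurred essentially once.

\subsection{Correction for Rare Letters}
The term $m^{-5}$ in (\ref{eq:bias}) is not small for a letter seen once or twice. The following weights correct for such letters.

\begin{lemma}\label{lem:rare}
For integers $1\le j\le L$ there is a function $u_j$ on $\{0,1,2,\dots\}$ such that:
\begin{itemize}
\item[(a)] $u_j(N)=N$ for $N\le j$;
\item[(b)] $|u_j(N)|\le L7^L$ for all $N$;
\item[(c)] $0\le\E u_j(N)\le4j^3/L$ when $N$ is Poisson with any mean.
\end{itemize}
\end{lemma}
(The construction and proof are in Section~\ref{s:rare}.)

For a letter with time stamps $S_1,\dots,S_N$, compute $G_j$ from the first $j$ stamps and define
\begin{equation}\label{eq:Y}
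Y=NG_N-\sum_{j=1}^{\min\{N,L\}}u_j(N)\,(G_j-G_{j-1}).
\end{equation}
Extend the stamps in any way to an infinite sequence. By (a) and telescoping,
\begin{equation}\label{eq:virtual}
Y=NG_{\max\{N,L\}}-\sum_{j=1}^{L}u_j(N)\,(G_j-G_{j-1}).
\end{equation}
The first term treats the letter as if at least $L$ of its stamps were available. The second has a small mean by (c), and it cancels all dependence on the unobserved stamps.

\subsection{Letterwise Estimation Algorithm}
If $k>n\log n$, the algorithm outputs $0$. Otherwise set
\begin{equation}\label{eq:par}
\nu=\begin{cases}n&(k\le n^{1-\gamma/2}),\\ n^{2/3}&(k>n^{1-\gamma/2}),\end{cases}
\qquad h=\nu^{-\frac1{2\beta+1}},\quad \eta=\frac\gamma4,\quad L=\Big\lfloor\frac{\gamma\log n}{20}\Big\rfloor .
\end{equation}

\noindent{\bf Algorithm 1: Letterwise estimation of the change degree}
\begin{enumerate}
\item Cut $\{1,\dots,n\}$ into consecutive blocks of between $n_1$ and $2n_1$ indices, where $n_1=\lceil20\log n\rceil$. Associate the block $\{i+1,\dots,i'\}$ with the interval $(i/n,i'/n]$.
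\item Draw an independent Poisson process of rate $n/2$ on $(0,1]$. If an interval contains more points than its block has indices, output $0$. Otherwise match the points of each interval, in order, with the first indices of its block. Mark a point matched to $i$ with $X_i$.
\item For each letter $x$, put the points marked $x$ in uniformly random order and compute $Y_x$ by (\ref{eq:Y}).
\item Output $\widehat J=(2/n)\sum_xY_x$, truncated to $[-C_0,C_0]$.
\end{enumerate}

\section{Result I: The Minimax Error of Change Degrees}

\subsection{Estimation and Hypothesis Testing}
For $\Delta>0$, the {\em direction problem at level $\Delta$} is to test
\[
H_0:\ \phi\le-\Delta\qquad\text{against}\qquad H_1:\ \phi\ge\Delta
\]
within $\mathcal P_k(\beta,B)$. For $\alpha=1$ it asks whether the change is slowing down or speeding up.
Let $EP1$ and $EP2$ be the worst-case Type I and Type II error probabilities.

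\begin{theorem}\label{thm:main}
Let $\alpha\in\{0,1,2\}$, $\beta>\alpha+1$ and $B>0$. Put
\[
R_{n,k}=\min\Big\{1,\ n^{-\frac{\beta-\alpha-1}{2\beta+1}}+\frac k{n\log n}\Big\}.
\]
For all large $n$, all $k\ge2$ and all $2\le t\le n-1$,
\[
cR_{n,k}\le\inf_{\hat\phi}\ \sup_{p\in\mathcal P_k(\beta,B)}\E|\hat\phi-\phi|\le CR_{n,k},
\]
and Algorithm 1 attains the upper bound.
If $\alpha\in\{1,2\}$, every test for the direction problem at level $cR_{n,k}$ has $EP1+EP2\ge1/4$.
\end{theorem}
(The upper bound is proved in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}.)

The scale is also sharp for testing. By Markov's inequality, the sign of the output of Algorithm 1 solves the direction problem at level $CR_{n,k}/\delta$ with both error probabilities at most $\delta$.
The case $t=n-1$ is included, so the same rate holds at the current end of the stream.

\subsection{The Cost of Discarding Data}

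\begin{theorem}\label{thm:window}
In the setting of Theorem~\ref{thm:main}, let $k\ge\sqrt n$, and let $I\subseteq\{1,\dots,n\}$ be a fixed set of $w\ge\sqrt n$ indices.
Every estimator based on $(X_i)_{i\in I}$ satisfies
\[
\sup_{p\in\mathcal P_k(\beta,B)}\E|\hat\phi-\phi|\ge c\min\Big\{1,\frac k{w\log n}\Big\}.
\]
\end{theorem}
(See Section~\ref{s:lower} for the proof.)

Suppose that $\rho\ge n^{-\gamma}$ and $\rho\to0$. Then a fixed set of observations supports the optimal rate only if it contains a constant fraction of the stream.
Observations far from $t$ are therefore needed, although $\phi$ depends on at most four consecutive distributions.

\section{Result II: Limits of D-MDL with Fixed Windowing}

\subsection{Two-Histogram Rules}
Write $L_{\rm NML}$ for the normalized maximum likelihood codelength. On a window $X_i^{i'}=(X_i,\dots,X_{i'})$, the $0$th D-MDL is
\[
\Psi_t^{(0)}=\frac{L_{\rm NML}(X_i^{i'})-L_{\rm NML}(X_i^t)-L_{\rm NML}(X_{t+1}^{i'})}{i'-i+1}.
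\]
The scores $\Psi_t^{(1)}$ and $\Psi_t^{(2)}$ are obtained by the same differences as $\Phi_t^{(1)}$ and $\Phi_t^{(2)}$.
In the fixed windowing algorithm of \cite{dmdl}, the window is centered at $t$.

Fix an integer $m$ with $3\le m<t\le n-m$, and put
\[
I_-=\{t-m,\dots,t-3\},\qquad I_+=\{t+3,\dots,t+m\}.
\]
A {\em two-histogram rule} is an estimator or test that sees only the histogram on $I_-$, the histogram on $I_+$, and the at most $13$ observations $X_i$ with $|i-t|\le2$ or $m<|i-t|\le m+4$.

For a memoryless model class, the codelength of a block depends only on its histogram.
Hence every function of $(\Psi_t^{(0)},\Psi_t^{(1)},\Psi_t^{(2)})$ with half-window $H$ is a two-histogram rule with $m=\max\{3,H-2\}$.
This is so whether the differences move only the split point or slide the whole window.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:dmdl}
Let $\alpha\in\{0,1,2\}$, $\beta>\alpha+1$ and $B>0$. For all large $n$, all $k\ge2$ and all $t,m$ as above, every two-histogram estimator satisfies
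\[
\sup_{p\in\mathcal P_k(\beta,B)}\E|\hat\phi-\phi|\ge
\begin{cases}
c\min\{1,\ n^{-2/7}+\rho^{2/3}\}&(\alpha=0),\\
c&(\alpha=1,2).
\end{cases}
\]
If $\alpha\in\{1,2\}$, every two-histogram test for the direction problem at the constant level $c$ has $EP1+EP2\ge1/4$.
\end{theorem}
(See Section~\ref{s:dmdl} for the proof.)

For the velocity and acceleration, no window size, rescaling or bias correction makes these scores uniformly consistent. Algorithm 1 is uniformly consistent whenever $k=o(n\log n)$.
For the $0$th degree the gap can be a power of $n$. For example, if $\beta=4$ and $k\asymp n^{2/3}$, the minimax error has order $n^{-1/3}$, while two-histogram rules have worst-case error at least $cn^{-2/9}(\log n)^{-2/3}$.

Theorem~\ref{thm:dmdl} does not cover data-dependent windows, or procedures that combine scores from many times. These remain subject to Theorem~\ref{thm:main}.

\section{Conclusion}
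For independent, smoothly drifting sources on $k$ letters, the normalized change degrees of \cite{dmdl} can be estimated with error of order $\min\{1,n^{-\gamma}+k/(n\log n)\}$, and no better in the worst case.
D-MDL with a memoryless model and a fixed centered window does not reach this limit in general.
It discards the order of the observations within each half-window, and it discards the distant observations needed to handle rare letters.

Our constants are not optimized, and we make no claim about performance on series as short as the epidemic data of \cite{dmdl}.
Adaptation to unknown smoothness and extension to sources with memory remain open.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

The proofs are arranged as follows.
\begin{itemize}
\item Sections~\ref{s:cont}--\ref{s:rare} prove the three lemmas of Section 2.
\item Section~\ref{s:upper} analyzes Algorithm 1.
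\item Section~\ref{s:lower} proves the lower bounds for arbitrary rules.
\item Section~\ref{s:dmdl} proves the lower bounds for two-histogram rules.
\end{itemize}

\section{Proof of Lemma~\ref{lem:cont}}\label{s:cont}
Sums run over the letters of positive probability. Put $\ell_x(s)=\log p_s(x)$ and $\omega=\min\{1,\beta-r\}>\gamma$.
The derivatives of $\ell_x$ of orders $1,\dots,r$ are bounded and $\omega$-H\"older, uniformly in $x$. Also $|p_s(x)-p_{s'}(x)|\le Cp_s(x)|s-s'|$.
Since $J=\sum_xp_s(x)\ell_x'(s)^2$, the derivative $J^{(\alpha)}$ is the $p_s$-average of a fixed polynomial in $\ell_x',\dots,\ell_x^{(r)}$. It is therefore bounded and $\omega$-H\"older, uniformly in $k$.

Define the entire function $\Theta$ by $ye^y-e^y+1=y^2\Theta(y)/2$, so that $\Theta(0)=1$. Then
\[
D(p_{s'}\|p_s)=\frac12\sum_xp_s(x)\,y_x^2\,\Theta(y_x),\qquad y_x=\ell_x(s')-\ell_x(s).
\]
As $|y_x|\le B|s-s'|$, this proves the bound on $D$.

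Let $\delta=1/n$ and $g_x(s)=\int_0^1\ell_x'(s+v\delta)\,dv$ for $0\le s\le1-\delta$. The same identity gives
\[
J_\delta(s):=2\delta^{-2}D(p_{s+\delta}\|p_s)=\sum_xp_s(x)\,g_x(s)^2\,\Theta(\delta g_x(s)).
\]
For orders $0,\dots,\alpha$, the derivatives of $p_s(x)$ are $O(p_s(x))$, those of $g_x-\ell_x'$ are $O(\delta^\omega)$, and those of $\Theta(\delta g_x)-1$ are $O(\delta)$.
The product rule gives $|J_\delta^{(\alpha)}-J^{(\alpha)}|\le C\delta^\omega$.

Finally, $2n^2\Phi_t^{(0)}=J_\delta(s_0-\delta)$. By the mean value theorem for finite differences, $\phi=J_\delta^{(\alpha)}(s)$ for some $s\in[s_0-2\delta,s_0]$. The H\"older continuity of $J^{(\alpha)}$ finishes the proof. \eop

\section{Proof of Lemma~\ref{lem:one}}\label{s:one}
A density $f\in\mathcal F$ takes the value $1$ somewhere. Hence $e^{-B}\le f\le e^B$ and $|f|_\beta\le C$.

\medskip\noindent{\em Step 1: kernels.}
Let $U=[0,1/2]$ if $s_0\le1/2$, and $U=[-1/2,0]$ otherwise.
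For $0\le i\le r$, choose a polynomial $W_i$ on $U$, extended by zero, such that
\[
\int_UW_i(v)v^j\,dv=i!\,\mathbf 1\{j=i\}\qquad(0\le j\le b).
\]
For $0<g\le1$ put $W_{i,g}(s)=g^{-i-1}W_i((s-s_0)/g)$. If $S$ has density $f$, Taylor's theorem and the bound on $f$ give
\begin{equation}\label{eq:ker}
|\E W_{i,g}(S)-f^{(i)}(s_0)|\le Cg^{\beta-r},\qquad \E W_{i,g}(S)^2\le Cg^{-2r-1}.
\end{equation}

\noindent{\em Step 2: monomials.}
We estimate $\prod_{j=1}^qf^{(i_j)}(s_0)$, where $1\le q\le18$ and $0\le i_j\le r$, from $m'\ge q$ observations.
Put $M=\lceil q(2r+1)/\eta\rceil$ and $\theta=h^{1/M}$. Define
\[
H_{i,0}=W_{i,1},\qquad H_{i,l}=W_{i,\theta^l}-W_{i,\theta^{l-1}}\quad(1\le l\le M).
\]
Form $q$ disjoint groups of $\lfloor m'/q\rfloor$ observations, and let $Z_{j,l}$ be the average of $H_{i_j,l}$ over group $j$. By (\ref{eq:ker}),
\begin{equation}\label{eq:Z}
|\E Z_{j,l}|\le C\theta^{(\beta-r)\max\{l-1,0\}},\qquad \Var Z_{j,l}\le C\theta^{-(2r+1)l}/m'.
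\end{equation}
The estimator is
\[
\sum_{\substack{0\le l_1,\dots,l_q\le M\\ l_1+\dots+l_q\le M+q}}\ \prod_{j=1}^qZ_{j,l_j}.
\]
There are at most $(M+1)^q\le C$ index vectors.

Without the restriction on $l_1+\dots+l_q$, the mean would telescope to $\prod_j\E W_{i_j,h}(S)$, which is within $Ch^{\beta-r}$ of the monomial.
An omitted vector has $\sum_j(l_j-1)>M$. By (\ref{eq:Z}), its term has mean at most $C\theta^{M(\beta-r)}=Ch^{\beta-r}$ in absolute value.
The bias is thus at most $Ch^{\beta-r}$.

The variance of a retained product is
\[
\sum_{\emptyset\ne A\subseteq\{1,\dots,q\}}\ \prod_{j\in A}\Var Z_{j,l_j}\prod_{j\notin A}(\E Z_{j,l_j})^2.
\]
A term with $|A|=1$ is at most $Ch^{-2r-1}/m'$, because $l_j\le M$.
A term with $|A|\ge2$ is at most $C\theta^{-(2r+1)(M+q)}/(m')^2\le Ch^{-2r-1-\eta}/(m')^2$.
So the estimator has variance at most $Ch^{-2r-1}\{1/m'+h^{-\eta}/(m')^2\}$.

\medskip\noindent{\em Step 3: the denominator.}
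For $m<36$ set $G_m=0$. Both claims then hold because $\Gamma$ is bounded. Let $m\ge36$.

Take the fraction of the first $\lfloor m/2\rfloor$ observations that lie in $s_0+m^{-1/3}U$. Divide it by the length of that interval and truncate to $[e^{-B},e^B]$. Call the result $\hat a$.
The underlying count is binomial with mean of order $m^{2/3}$, so its $j$th absolute central moment is $O(m^{j/3})$ for fixed $j$. Since $f$ is Lipschitz,
\begin{equation}\label{eq:pilot}
\E|\hat a-f(s_0)|^{15}\le Cm^{-5},\qquad \E|\hat a-f(s_0)|^{30}\le Cm^{-10}.
\end{equation}

The functional $\Gamma(f)$ is a fixed linear combination of terms
\[
f^{(i_1)}(s_0)\cdots f^{(i_d)}(s_0)\,f(s_0)^{1-d},\qquad 2\le d\le4,\quad1\le i_j\le r.
\]
For $a\in[e^{-B},e^B]$, replace each function $y\mapsto y^{1-d}$ here by its Taylor polynomial of degree $14$ at $a$, and call the result $\Gamma_a(f)$. Then
\[
|\Gamma_a(f)-\Gamma(f)|\le C|a-f(s_0)|^{15}.
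\]
Moreover, $\Gamma_a(f)$ is a polynomial of degree at most $18$ in $f(s_0),\dots,f^{(r)}(s_0)$. It has no constant term, and its coefficients are known, bounded functions of $a$.

Define $G_m$ by taking $a=\hat a$ and replacing each monomial with its estimator from Step 2, computed on the remaining $\lceil m/2\rceil\ge18$ observations.
There are boundedly many monomials. Conditionally on $\hat a$, the bias of $G_m$ for $\Gamma_{\hat a}(f)$ is therefore at most $Ch^{\beta-r}$, and its variance is at most $Ch^{-2r-1}(1/m+h^{-\eta}/m^2)$.
Together with (\ref{eq:pilot}) and $m^{-10}\le h^{-2r-1}/m$, this gives (\ref{eq:bias}) and (\ref{eq:mse}). \eop

\section{Proof of Lemma~\ref{lem:rare}}\label{s:rare}
Let $d=\lfloor L/j\rfloor\ge L/(2j)$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Define
\[
F(v)=v\,\frac{1-T_d(2v-1)}{2d^2(1-v)}.
\]
This is a polynomial of degree $d$. For $v=\cos^2\vartheta$ it equals $v\sin^2(d\vartheta)/(d^2\sin^2\vartheta)$. Hence $F(0)=0$, $F(1)=1$, and
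\begin{equation}\label{eq:F}
0\le F(v)\le\min\Big\{1,\frac v{d^2(1-v)}\Big\}\qquad(0\le v<1).
\end{equation}
Write $Q(v)=1-(1-F(v))^j=\sum_{i=1}^La_iv^i$. With $0^0=1$, put
\[
\tilde u(N)=\sum_{i=1}^La_i(1-i/L)^N,\qquad u_j(0)=0,\qquad u_j(N)=N\tilde u(N-1)\quad(N\ge1).
\]
For $N\sim\Poi(\lambda)$ we have $\E z^N=e^{-(1-z)\lambda}$, and so $\E\tilde u(N)=Q(e^{-\lambda/L})$.

(a) As $\lambda\to0$,
\[
\sum_{N\ge0}(1-\tilde u(N))\frac{\lambda^N}{N!}=e^\lambda\big(1-F(e^{-\lambda/L})\big)^j=O(\lambda^j).
\]
Thus $\tilde u(N)=1$ for $N<j$, which gives (a).

(b) Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients.
The polynomial $T_d(2v-1)$ has only positive roots, so its coefficients alternate in sign and its norm is $T_d(3)\le6^d$.
Division by $1-v$ replaces coefficients by partial sums. Hence $\|F\|_1\le d(1+6^d)/(2d^2)\le6^d$, and $\|Q\|_1\le(1+6^d)^j-1\le7^L$.
For $N\ge1$,
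\[
|u_j(N)|\le7^LN(1-1/L)^{N-1}\le7^L\sum_{i=0}^{N-1}(1-1/L)^i\le L7^L.
\]

(c) The case $\lambda=0$ is trivial. For $\lambda>0$, use $0\le Q\le jF$ on $[0,1]$ and (\ref{eq:F}):
\[
0\le\E u_j(N)=\lambda Q(e^{-\lambda/L})\le\frac{j\lambda}{d^2(e^{\lambda/L}-1)}\le\frac{jL}{d^2}\le\frac{4j^3}L.
\]
\eop

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{s:upper}
If $k>n\log n$, the claim follows from $|\phi|\le C$. Assume $k\le n\log n$.

\medskip\noindent{\em Step 1: an ideal experiment.}
In the ideal experiment, each point $s$ of the Poisson process receives an independent mark with law $p_s$.
We compare it with the marking in Algorithm 1.

A Poisson variable of mean $\mu$ exceeds $2\mu$ with probability at most $(e/4)^\mu$. Each interval has $\mu\ge10\log n$, so some block overflows with probability at most $n^{-2}$.
Given points with no overflow, there are at most $n$ marks. They are independent, and the mark of $s$ has law $p_{i/n}$ with $|i/n-s|\le2n_1/n$.
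By Lemma~\ref{lem:cont}, the KL divergence from the ideal marks is at most $Cn_1^2/n$.
Pinsker's inequality bounds the total variation distance between the two experiments by $C\log n/\sqrt n=o(n^{-\gamma})$.

The truncated output has bounded loss, and truncation cannot increase the distance to $J^{(\alpha)}(s_0)$.
By Lemma~\ref{lem:cont}, it suffices to prove $\E|\widehat J-J^{(\alpha)}(s_0)|\le C(n^{-\gamma}+\rho)$ in the ideal experiment.
There, the data of different letters are independent. Letter $x$ has $N_x\sim\Poi(\lambda_x)$ stamps, where $\lambda_x=n\pi_x/2$.
Its stamps may be taken as the first $N_x$ terms of an i.i.d.\ sequence with density $f_x$, independent of $N_x$.
Letters of probability zero contribute nothing.

\medskip\noindent{\em Step 2: bias.}
Fix a letter and drop its index. Put $e_j=\E G_j-\Gamma(f)$.
Since $h^{\beta-r}=\nu^{-\gamma}$, (\ref{eq:bias}) gives $|e_j|\le C(\nu^{-\gamma}+(j+1)^{-5})$ for all $j\ge0$.
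By (\ref{eq:virtual}) and independence,
\[
\E Y-\lambda\Gamma(f)=\E\big[Ne_{\max\{N,L\}}\big]-\sum_{j=1}^L(e_j-e_{j-1})\,\E u_j(N).
\]
The first term is at most $C(\nu^{-\gamma}\lambda+L^{-4})$ in absolute value. By Lemma~\ref{lem:rare}(c), the sum is at most
\[
\frac CL\sum_{j=1}^Lj^3(\nu^{-\gamma}+j^{-5})\le C\Big(\nu^{-\gamma}L^3+\frac1L\Big)\le\frac CL
\]
in absolute value, where we used $\nu\ge n^{2/3}$. Summing over the letters and using (\ref{eq:decomp}),
\begin{equation}\label{eq:totbias}
|\E\widehat J-J^{(\alpha)}(s_0)|\le C\Big(\nu^{-\gamma}+\frac k{nL}\Big)\le C(\nu^{-\gamma}+\rho).
\end{equation}

\noindent{\em Step 3: variance.}
Write $Y=N\Gamma(f)+N(G_N-\Gamma(f))-V$, where $V$ is the sum in (\ref{eq:Y}).
The first term has variance at most $C\lambda$. By (\ref{eq:mse}) and Lemma~\ref{lem:rare}(b),
\begin{align*}
\E\big[N^2(G_N-\Gamma(f))^2\big]&\le C\{\nu^{-2\gamma}(\lambda^2+\lambda)+h^{-2r-1}(\lambda+h^{-\eta})\},\\
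\E V^2&\le CL^4\,49^L\,h^{-2r-1-\eta}.
\end{align*}
The choices (\ref{eq:par}) give $49^L\le n^{\gamma/5}$, $h^{-\eta}\le n^{\gamma/4}$ and $h^{-2r-1}=\nu^{1-2\gamma}\ge1$. Therefore
\[
\Var Y\le C\nu^{-2\gamma}\big(\lambda^2+\nu\lambda+\nu n^{\gamma/2}\big).
\]
Since $\sum_x\lambda_x=n/2$, independence gives
\[
\Var\widehat J\le C\nu^{-2\gamma}\Big(1+\frac\nu n+\nu k\,n^{\gamma/2-2}\Big).
\]
If $k\le n^{1-\gamma/2}$, the bracket is at most $3$ and $\nu^{-\gamma}=n^{-\gamma}$.
Otherwise $\nu=n^{2/3}$. The last term in the bracket is then at most $n^{-1/12}\log n$, and
\[
\nu^{-\gamma}=n^{-2\gamma/3}\le Cn^{-\gamma/2}/\log n\le C\rho.
\]
In both cases the standard deviation and the bias (\ref{eq:totbias}) are at most $C(n^{-\gamma}+\rho)$. \eop

\section{Proofs of Theorem~\ref{thm:window} and the Lower Bounds in Theorem~\ref{thm:main}}\label{s:lower}

\subsection{Preliminaries}
We use Le Cam's method in the following form.

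\begin{lemma}\label{lem:lecam}
Let $\Pi_+$ and $\Pi_-$ be priors on $\mathcal P_k(\beta,B)$. Suppose that, for some $\phi_*$ and $\Delta>0$, the event $\pm(\phi-\phi_*)\ge\Delta$ has probability at least $7/8$ under $\Pi_\pm$.
Suppose also that the two marginal laws of the available data are within total variation distance $1/2$.
Then every test of $\phi\le\phi_*-\Delta$ against $\phi\ge\phi_*+\Delta$ has $EP1+EP2\ge1/4$, and every estimator has worst-case mean absolute error at least $\Delta/8$.
\end{lemma}
{\em Proof.}
Used to distinguish the two marginal laws, a test has error probabilities summing to at least $1/2$. This sum is at most $EP1+EP2+2/8$.
Comparing an estimator with $\phi_*$ gives a test. By Markov's inequality, each of its error probabilities is at most the worst-case mean absolute error divided by $\Delta$. \eop

\medskip
Let $2K+2\le k$, and label $2K+2$ of the letters as $(y,z)$, with $0\le y\le K$ and $z=\pm1$.
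Given weights $\lambda_y>0$ with sum $\Lambda$ and small functions $\psi_y$, define a source by
\begin{equation}\label{eq:pair}
p_s(y,z)=\frac{\lambda_y}\Lambda\cdot\frac{1+z\sin\psi_y(s)}2,
\qquad\text{so that}\qquad
J(s)=\sum_{y=0}^K\frac{\lambda_y}\Lambda\,\psi_y'(s)^2.
\end{equation}
By the chain rule, this source lies in $\mathcal P_k(\beta,B)$ whenever every $\|\psi_y\|_\infty+|\psi_y|_\beta$ is below a constant depending only on $\beta$ and $B$. The weights are unrestricted.
From now on, $\varepsilon>0$ is a sufficiently small constant depending only on $\alpha,\beta,B$.

\subsection{The smoothness term}\label{s:smooth}
Take $K=0$ and $h=n^{-1/(2\beta+1)}$.
Fix a smooth function $g$ supported in $[-1,1]$ with $g(v)=v^r/r!$ near $0$. Consider the two sources given by
\[
\psi_0(s)=\varepsilon\big\{s-s_0\pm h^\beta g((s-s_0)/h)\big\}.
\]
They belong to the class. Near $s_0$ we have $J(s)=\varepsilon^2(1\pm h^{\beta-r}(s-s_0)^\alpha/\alpha!)^2$. Hence
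\[
J^{(\alpha)}(s_0)=\phi_*\pm2\varepsilon^2n^{-\gamma},
\]
where $\phi_*=\varepsilon^2(1+n^{-2\gamma})$ if $\alpha=0$, and $\phi_*=0$ otherwise.

The two sources differ at no more than $2nh+1$ observation times. At each, the KL divergence is at most $C\varepsilon^2h^{2\beta}$, so the total is at most $C\varepsilon^2$.
By Pinsker's inequality and Lemma~\ref{lem:cont}, Lemma~\ref{lem:lecam} applies with $\Delta=\varepsilon^2n^{-\gamma}$.

\subsection{The alphabet term}\label{s:alph}
Let $k\ge\sqrt n$ and $w=|I|\ge\sqrt n$. In this subsection put
\[
L=\lceil2\log_2n\rceil,\qquad a=\frac1{60L},\qquad K=\min\{\lfloor k/2\rfloor-1,\ wL\}.
\]
For large $n$ we have $K\ge\sqrt n/3$.

\medskip\noindent{\em Step 1: a random weight and type.}
For $0\le i\le L$, let $\xi_i=1+4L^2\sin^2(\pi i/(2L))$. Let $\delta_0=\delta_L=1/2$, and $\delta_i=1$ otherwise.
The nodes $\xi_i$ are affine in $\cos(\pi i/L)$, and $\sum_i(-1)^i\delta_i\cos(\pi ij/L)=0$ for $0\le j<L$. Consequently
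\begin{equation}\label{eq:cheb}
\sum_{i=0}^L(-1)^i\delta_iP(\xi_i)=0\quad\text{for every polynomial $P$ of degree less than $L$.}
\end{equation}
The nodes increase and satisfy $1+4i^2\le\xi_i\le5L^2$. With $Z=\sum_i\delta_i\xi_i^{-2}$, it follows that
\[
\frac12\le Z\le\sum_i\frac{\delta_i}{\xi_i}\le\frac12+\frac{\pi^2}{24}<1,
\qquad
\sum_i(-1)^i\frac{\delta_i}{\xi_i}\ge\frac12-\frac15.
\]
Let $(\lambda,\chi)$ equal $(a\xi_i,(-1)^i)$ with probability $\delta_i\xi_i^{-2}/Z$. Then $\lambda\le L/12$ and
\begin{equation}\label{eq:mom}
\E\lambda\le2a,\qquad \E\lambda^2\le2a^2L,\qquad \E\chi\lambda\ge0.3a.
\end{equation}
By (\ref{eq:cheb}),
\begin{equation}\label{eq:match}
\E\chi\lambda^q=0\qquad(2\le q\le L+1).
\end{equation}

\noindent{\em Step 2: the priors.}
Put
\[
\psi^\pm(s)=\varepsilon\int_{s_0}^s\sqrt{1\pm(v-s_0)^\alpha/2}\ dv.
\]
In (\ref{eq:pair}), take $\lambda_0=2w$ and $\psi_0(s)=\varepsilon(s-s_0)$.
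For $1\le y\le K$, draw independent copies $(\lambda_y,\chi_y)$ of $(\lambda,\chi)$ and independent uniform signs $\sigma_y$.
Under $\Pi_+$ set $\psi_y=\sigma_y\psi^{\chi_y}$, and under $\Pi_-$ set $\psi_y=\sigma_y\psi^{-\chi_y}$.

All these sources lie in $\mathcal P_k(\beta,B)$. They also lie in $\mathcal P_k(r+1,1)$, so Lemma~\ref{lem:cont} gives $\phi=J^{(\alpha)}(s_0)+O(1/n)$.
With $A=\sum_{y=1}^K\chi_y\lambda_y$, (\ref{eq:pair}) gives
\[
J(s)=\varepsilon^2\Big(1\pm\frac A{2\Lambda}(s-s_0)^\alpha\Big)\qquad\text{under }\Pi_\pm.
\]
By (\ref{eq:mom}) and Chebyshev's inequality, with probability at least $1-202L/K\ge7/8$ we have both $A\ge Ka/5$ and $\sum_{y\ge1}\lambda_y\le3Ka$.
On this event $\Lambda\le3w$, and
\[
\frac A\Lambda\ge\frac K{900\,wL}\ge c\min\Big\{1,\frac k{w\log n}\Big\}.
\]
The right side is at least $c/(\sqrt n\log n)$, which dominates $1/n$.
The separation condition of Lemma~\ref{lem:lecam} therefore holds with $\phi_*=\varepsilon^2\mathbf 1\{\alpha=0\}$ and $\Delta=c\min\{1,k/(w\log n)\}$.

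\medskip\noindent{\em Step 3: the data do not distinguish the priors.}
Consider the following auxiliary experiment.
Given the weights and functions, draw independent counts $N_y\sim\Poi(\lambda_y)$ for $0\le y\le K$.
Arrange $N_y$ copies of each label $y$ in uniformly random order.
Give the first $w$ entries the times $i/n$, $i\in I$, in order, and give any further entries the time $s_0$.
To an entry with label $y$ and time $s$, attach an independent sign $z$ with probability $(1+z\sin\psi_y(s))/2$.

Given the length of the list, its labels are i.i.d.\ with probabilities $\lambda_y/\Lambda$.
So, conditionally on the length being at least $w$, the first $w$ entries have exactly the law of $(X_i)_{i\in I}$.
The list is shorter than $w$ with probability at most $\Pr(N_0<w)\le2/w$.
The total variation distance for the original data thus exceeds that for the auxiliary experiment by at most $4/w$.

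The list of labels has the same law under both priors.
Given this list, the sign vectors of different labels are independent, because the prior is a product over $y$ and the likelihood factors over $y$.
The sign vector of label $0$ has the same law under both priors.

Fix $y\ge1$ with $N_y=N$. Let $\mu^\pm$ be the law of its sign vector, at its given times, when $\psi_y=\sigma\psi^\pm$ with $\sigma$ a uniform sign.
Put $P_N(\lambda)=e^{-\lambda}\lambda^N/N!$.
Under $\Pi_\pm$, the conditional law of the sign vector is $\E[P_N(\lambda)\mu^{\pm\chi}]/\E P_N(\lambda)$. The difference of these two laws is
\[
\frac{\E[\chi P_N(\lambda)]}{\E P_N(\lambda)}\,(\mu^+-\mu^-).
\]
It vanishes for $N\le1$, since a single sign is uniform under both $\mu^+$ and $\mu^-$.
Summing over the labels and averaging over the list, the total variation distance in the auxiliary experiment is at most
\[
K\sum_{N\ge2}|\E[\chi P_N(\lambda)]|.
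\]
Expand $P_N(\lambda)=\sum_{q\ge N}(-1)^{q-N}\binom qN\lambda^q/q!$. By (\ref{eq:match}), only terms with $q>L+1$ contribute.
Using $\sum_N\binom qN\le2^q$, $\lambda\le L/12$ and $q!\ge(q/e)^q$, we bound the last display by
\[
K\sum_{q>L}\frac{(L/6)^q}{q!}\le K\sum_{q>L}(e/6)^q\le K2^{-L}\le\frac Ln.
\]
Since $L/n+4/w\le1/2$ for large $n$, Lemma~\ref{lem:lecam} applies. This proves Theorem~\ref{thm:window}.

\subsection{Combining the two terms}
If $k<\sqrt n$, then $\rho\le n^{-\gamma}$ and Section~\ref{s:smooth} suffices.
Otherwise, apply Section~\ref{s:alph} with $w=n$, and use whichever of the two constructions has the larger separation. That separation is at least $cR_{n,k}$.
For $\alpha=1,2$ both constructions have $\phi_*=0$, which gives the claim about the direction problem. \eop

\section{Proof of Theorem~\ref{thm:dmdl}}\label{s:dmdl}
We use Ehm's inequality \cite{ehm}. Consider $N$ independent Bernoulli variables with means $q_1,\dots,q_N$, whose average is $\bar q\in(0,1)$.
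The total variation distance between the law of their sum and the binomial law with parameters $(N,\bar q)$ is at most
\begin{equation}\label{eq:ehm}
\frac{\sum_i(q_i-\bar q)^2}{(N+1)\,\bar q\,(1-\bar q)}.
\end{equation}

Consider sources on two letters $z=\pm1$ of the form $p_s(z)=(1+zu(\tau))/2$, where $\tau=s-s_0$. For these, $J=(u')^2/(1-u^2)$.
Below, $u$ is always $\varepsilon$ times a polynomial of degree at most $3$ with bounded coefficients.
For small $\varepsilon$, the source lies in both $\mathcal P_k(\beta,B)$ and $\mathcal P_k(r+1,1)$. Hence $\phi=J^{(\alpha)}(s_0)+O(1/n)$.

\medskip\noindent{\em Step 1: sources with the same expected histograms.}
Let $u_\pm(\tau)=\varepsilon(\tau\pm v(\tau))$, where
\[
v(\tau)=\begin{cases}\tau^2-\kappa&(\alpha=1),\\ \tau^3-\kappa\tau&(\alpha=0,2),\end{cases}
\]
and $\kappa$ is chosen so that $\sum_{j=3}^mv(j/n)=0$.
In each case $\kappa$ is a weighted average of the numbers $(j/n)^2$, so $0<\kappa\le1/4$.
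In the cubic case, $\kappa=(m(m+1)/2+3)/n^2\ge m^2/(2n^2)$.

The function $v$ is even or odd, so it sums to zero over $I_-$ as well as over $I_+$.
On each of these sets, the count of the letter $+1$ thus has the same mean under both sources.
All success probabilities are $1/2+O(\varepsilon)$. By (\ref{eq:ehm}), the two laws of each count are within $C\varepsilon^2$ of the same binomial law.
Each of the at most $13$ individual observations adds at most $C\varepsilon$ to the total variation distance.
By independence, the two laws of everything that the rule sees are within $C\varepsilon\le1/2$.

Direct differentiation gives
\[
J^{(\alpha)}(s_0)=\begin{cases}
\varepsilon^2(1\mp\kappa)^2&(\alpha=0),\\
\pm4\varepsilon^2+O(\varepsilon^4)&(\alpha=1),\\
\pm12\varepsilon^2(1\mp\kappa)+O(\varepsilon^4)&(\alpha=2).
\end{cases}
\]
For $\alpha=1,2$, Lemma~\ref{lem:lecam} applies with $\phi_*=0$ and $\Delta=\varepsilon^2$. This proves both claims for these orders.

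For the rest of the proof let $\alpha=0$ and $g=m/n$. Write $\mathcal R$ for the worst-case mean absolute error of the rule.
If $m\ge n^{2/3}$, then $g^2$ dominates $1/n$, and the same pair of sources gives
\begin{equation}\label{eq:lb1}
\mathcal R\ge cg^2.
\end{equation}

\noindent{\em Step 2: noise within the window.}
Now take $u_\pm(\tau)=\varepsilon(1\pm\zeta)\tau$, where $\zeta=\min\{1,(ng^3)^{-1/2}\}\ge n^{-1/2}$.
The KL divergence between the two laws of the observations with $|i-t|\le m+4$ is at most $C\varepsilon^2\zeta^2m^3/n^2\le C\varepsilon^2$.
Since $J(s_0)=\varepsilon^2(1\pm\zeta)^2$, Lemma~\ref{lem:lecam} gives
\begin{equation}\label{eq:lb2}
\mathcal R\ge c\zeta.
\end{equation}
If $m\le n^{2/3}$, then $\zeta=1$ and we are done.
Otherwise (\ref{eq:lb1}) and (\ref{eq:lb2}) give
\[
\mathcal R\ge c\max\{g^2,(ng^3)^{-1/2}\}\ge cn^{-2/7}.
\]

\noindent{\em Step 3: rare letters.}
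Let $m>n^{2/3}$. If $k<\sqrt n$, then $\rho^{2/3}\le n^{-1/3}\le n^{-2/7}$, and Step 2 suffices.
If $k\ge\sqrt n$, apply Theorem~\ref{thm:window} to the indices with $|i-t|\le m+4$, of which there are between $m$ and $5m$.
Together with (\ref{eq:lb1}), this yields
\[
\mathcal R\ge c\max\big\{g^2,\ \min\{1,\rho/g\}\big\}\ge c\min\{1,\rho^{2/3}\}.
\]
Combining this with Step 2 proves the theorem. \eop

\end{document}
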